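\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hotelling's formula and Fisher's transformation\\ for multiple-set linear canonical analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two sets of normal variables, a sample canonical correlation has asymptotic variance $(1-\rho^2)^2$. We ask what remains of this formula for $K$ sets, where the variance is no longer a function of the canonical coefficient $\rho$. We prove that it lies between $\min\{2\delta^2,4\delta^2(1-\delta)^2\}$ and $4(1+\rho)^2(K-1-\rho)^2/K^2$, where $\delta$ is the distance from $\rho$ to the nearest integer. The lower bound is the best one in terms of $\delta$, the upper bound is attained for even $K$, and the exact extreme values are found for $K=3$. We then determine the rank of the joint normal limit of the canonical coefficients, and the limit at rate $n$ in its degenerate directions. Finally, the upper bound leads to a Fisher transformation. For normal samples it gives one-sided confidence bounds for the extreme coefficients which use only Student quantiles, hold in finite samples, and allow any number of sets.
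\end{abstract}

\section{Introduction}

Multiple-set linear canonical analysis (MSLCA) describes the dependence between $K$ random vectors through the eigenvalues of one operator, called canonical coefficients (Carroll (1968), Kettenring (1971)). For $K=2$, their sampling theory is very simple. In normal samples, the estimator of a simple non-zero canonical correlation $\rho$ has asymptotic variance $(1-\rho^2)^2$ (Hotelling (1936)). In elliptical samples this is multiplied by a kurtosis factor (Muirhead and Waternaux (1980)). The coefficient therefore determines the precision of its own estimator, and the transformation of Fisher (1921) stabilizes the variance. For arbitrary $K$, Nkiet (2017) proved that simple canonical coefficients have a joint normal limit, and expressed its covariance matrix $\Sigma$ as a multiple sum of fourth moments. This expression leaves two questions open. What does the value of a canonical coefficient say about its variance? And when is $\Sigma$ singular?

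We have not found these questions in the literature, even for sets of one variable each. In that case MSLCA is the spectral analysis of a correlation matrix, and formulas for $\Sigma$ are classical (Girshick (1939), Konishi (1979)). They were extended to spiked models by Morales-Jimenez et al. (2021), and they involve the eigenvectors. For general blocks, Bao et al. (2022) study the spectrum in high dimension under independence. Archakov and Hansen (2026) study an extension of Fisher's transformation which acts on the whole correlation matrix, through the entries of its logarithm. Two results are closer to ours. Fisher (1921, 1925) stabilized the variance of the intraclass correlation, which corresponds to $K$ equicorrelated real variables. D\"umbgen (1998) obtained simultaneous finite-sample confidence bounds for the Fisher transforms of two-set canonical correlations. These require more observations $n$ than variables $q$, and have a margin of order $\sqrt{q/n}$.

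In Section 2, we attach to each canonical coefficient a chain of $K$ unit vectors, and we express $\Sigma$ through these chains. In Section 3, we show that the asymptotic variance $\sigma^2$ of a simple coefficient $\rho$, divided by the kurtosis factor, satisfies
\begin{equation}\label{main}
\min\{2\delta^2,\,4\delta^2(1-\delta)^2\}\;\le\;\sigma^2\;\le\;\frac{4(1+\rho)^2(K-1-\rho)^2}{K^2},
\qquad \delta=\mathrm{dist}(\rho,\mathbb{Z}).
\end{equation}
The right-hand side is Hotelling's formula when $K=2$. The left-hand side shows that the variance can be small only near an integer. We establish the optimality of both bounds and solve the case $K=3$ exactly. Section 4 gives the kernel of $\Sigma$ and the limit distribution along it. In Section 5 we prove a finite-sample counterpart of the upper bound, which needs neither simple eigenvalues nor $n>q$.

\section{Canonical coefficients and chains of unit vectors}

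Let $K\ge2$, and let $X_1,\dots,X_K$ be centered random variables with values in Euclidean spaces $\X_1,\dots,\X_K$ of dimensions $p_1,\dots,p_K\ge1$. Put $X=(X_1,\dots,X_K)$, $\X=\X_1\times\dots\times\X_K$ and $q=\dim\X$. We write $x\otimes y$ for the map $u\mapsto\ip{x}{u}y$, $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for the Hilbert--Schmidt norm.

We assume that $\E|X|^4<\infty$ and that the covariance operator $V_k$ of each $X_k$ is invertible. The covariance operator $V$ of $X$ may be singular, and its rank is denoted by $r$. Let $\Phi$ be the block diagonal operator with blocks $V_1,\dots,V_K$. The canonical coefficients $\rho_1\ge\dots\ge\rho_q$ are the eigenvalues of
\[
T=\Phi^{-1/2}(V-\Phi)\Phi^{-1/2},
\]
and their sum is $0$. Their estimators $\widehat\rho_1\ge\dots\ge\widehat\rho_q$ are obtained by replacing $V$ with the empirical covariance operator $\widehat V_n$ of an i.i.d. sample of size $n$.

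Write $X=AY$, where $A:\R^r\to\X$ is injective and $Y$ has identity covariance. Then $X_k=A_kY$ with $A_kA_k^*=V_k$, and $P_k=A_k^*V_k^{-1}A_k$ is the orthogonal projector of $\R^r$ onto $E_k=\mathrm{Im}\,A_k^*$. Since $I+T=\Phi^{-1/2}AA^*\Phi^{-1/2}$, the numbers $\lambda_j=1+\rho_j$, $j\le r$, are the eigenvalues of
\[
M=A^*\Phi^{-1}A=\sum_{k=1}^KP_k .
\]
This is the formulation of Carroll (1968). It shows that $-1<\rho_j\le K-1$ for $j\le r$. For $j>r$ we have $\rho_j=\widehat\rho_j=-1$. Let $\xi_1,\dots,\xi_r$ be an orthonormal basis with $M\xi_j=\lambda_j\xi_j$. Put $Q_k=I-P_k$, and let $R_k=P_k-Q_k$ be the reflection in $E_k$.

\begin{definition}
The \emph{chain} of $\rho_j$, $j\le r$, is the family of unit vectors $e_{jk}=R_k\xi_j$, $1\le k\le K$. We associate with it the operator
\begin{equation}\label{D}
D_j=\frac14\Big(K\,\xi_j\otimes\xi_j-\sum_{k=1}^Ke_{jk}\otimes e_{jk}\Big).
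\end{equation}
\end{definition}

Note that $\tr D_j=0$, and that $\rho_j$ fixes the end point of the chain:
\begin{equation}\label{chain}
\sum_{k=1}^Ke_{jk}=t_j\xi_j,\qquad t_j=2\lambda_j-K=2\rho_j+2-K .
\end{equation}
The asymptotic normality in the next theorem is due to Nkiet (2017). We derive it again to obtain the form of the covariance that we need.

\begin{theorem}\label{clt}
The variables $\sqrt n(\widehat\rho_j-\rho_j)$, where $j\le r$ and $\rho_j$ is simple, converge jointly to a centered normal distribution with covariances
\[
\sigma_{ij}=\E\big(\ip{Y}{D_iY}\ip{Y}{D_jY}\big).
\]
If $X$ is elliptical, then $\sigma_{ij}=2\kappa\tr(D_iD_j)$, where $3\kappa$ is the fourth moment of a coordinate of $Y$. In the normal case, $\kappa=1$.
\end{theorem}

\begin{proof}
We have $\widehat V_n=AS_nA^*$, where $S_n$ is the empirical covariance operator of $Y$. Hence the $1+\widehat\rho_j$, $j\le r$, are the eigenvalues of $M(S_n)$, where $M(S)=\sum_kA_k^*(A_kSA_k^*)^{-1}A_kS$. For small self-adjoint $H$,
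\[
A_k^*\big(A_k(I+H)A_k^*\big)^{-1}A_k=P_k-P_kHP_k+P_kHP_kHP_k+O(\|H\|^3).
\]
Multiplying by $I+H$ and summing, we get
\begin{equation}\label{expM}
M(I+H)=M+\sum_kP_kHQ_k-\sum_kP_kHP_kHQ_k+O(\|H\|^3).
\end{equation}
If $\lambda_j$ is simple and $\Delta_{j\ell}=\ip{\xi_j}{\Delta\xi_\ell}$, the eigenvalue of $M+\Delta$ near $\lambda_j$ is
\begin{equation}\label{pert}
\lambda_j+\Delta_{jj}+\sum_{\ell\ne j}\frac{\Delta_{j\ell}\Delta_{\ell j}}{\lambda_j-\lambda_\ell}+O(\|\Delta\|^3),
\end{equation}
whether or not $\Delta$ is self-adjoint (Kato (1966), Chapter II). Now $P_k\xi_j=(\xi_j+e_{jk})/2$ and $Q_k\xi_j=(\xi_j-e_{jk})/2$. So the differential of this eigenvalue with respect to $S$, at $S=I$, is
\begin{equation}\label{diff}
H\mapsto\sum_k\ip{P_k\xi_j}{HQ_k\xi_j}=\tr(D_jH).
\end{equation}
The sequence $\sqrt n(S_n-I)$ converges in distribution to a centered normal operator $\mathbb H$ with the covariance of $Y\otimes Y$. The first assertion follows from the delta method and from $\tr D_j=0$. In the elliptical case, the coordinates of $Y$ have fourth moments $\kappa(\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$, which gives the second assertion.
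\end{proof}

\begin{remark}\label{ex}
The extremal examples of Section 3 come from two families.

1) \emph{Planar chains.} Let $\xi,e_1,\dots,e_K$ be unit vectors of $\R^2$ with $\sum_ke_k=t\xi$ and $0<|t|<K$. Let $u_k$ be a unit vector on the axis of the reflection that maps $\xi$ to $e_k$. Put $X_k=\ip{u_k}{Y}$, with $Y$ standard normal in $\R^2$. Then $M\xi=\frac12(K+t)\xi$. Since $\tr M=K$, the other eigenvalue of $M$ is $\frac12(K-t)$. Thus $(e_k)$ is the chain of a simple canonical coefficient.

2) \emph{Equicorrelated variables.} Let $\rho\in(-1,K-1)$ be non-zero, and let $X_1,\dots,X_K$ be real with unit variances and common correlation $\rho/(K-1)$. Then $\rho$ is a simple canonical coefficient, all the others being equal to $-\rho/(K-1)$. By symmetry, the products $\ip{e_k}{\xi}$ in its chain are all equal, and so are the products $\ip{e_k}{e_\ell}$, $k\ne\ell$.

3) In the first family, $V$ is singular when $K\ge3$. A simple coefficient is a smooth function of $V$, so the coefficient and its asymptotic variance under normality are the limits of those of $V+\varepsilon I$ as $\varepsilon\to0$.
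\end{remark}

\section{The range of the asymptotic variance}

In this section $X$ is elliptical, and $\rho=\rho_j$ is a simple canonical coefficient with $-1<\rho<K-1$. We drop the index $j$ and put
\[
\sigma^2=\sigma_{jj}/\kappa=2\|D\|^2 .
\]
By (\ref{D}) and (\ref{chain}), we have to bound $\|D\|$ over the chains with a given end point.

\subsection{Upper and lower bounds}

\begin{theorem}\label{bounds}
The inequalities (\ref{main}) hold for every $K$, all dimensions $p_1,\dots,p_K$ and every $V$. Moreover, $\sigma^2=0$ if and only if, for each $k$, the variable $\ip{\xi}{Y}$ is either a linear function of $X_k$ or uncorrelated with $X_k$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $\tilde e_k=e_k-(t/K)\xi$ and
\[
\theta=K-\frac{t^2}{K}=\frac{4(1+\rho)(K-1-\rho)}{K}.
\]
Since $\sum_k\tilde e_k=0$, we have
\begin{equation}\label{centered}
4D=\theta\,\xi\otimes\xi-\sum_k\tilde e_k\otimes\tilde e_k .
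\end{equation}
This is a difference of two non-negative operators, both of trace $\theta$. Each has norm at most $\theta$, and their inner product is non-negative. Hence $16\|D\|^2\le2\theta^2$, that is, $\sigma^2\le\theta^2/4$.

\emph{Lower bound.} Put $h_k=|P_k\xi|^2\in[0,1]$ and $v_k=h_k(1-h_k)$. Then
\begin{equation}\label{ha}
e_k=(2h_k-1)\xi+2a_k,\qquad a_k\perp\xi,\qquad |a_k|^2=v_k,
\end{equation}
and (\ref{chain}) says that $\sum_kh_k=1+\rho$ and $\sum_ka_k=0$. In the decomposition $\R\xi\oplus\xi^\perp$, the diagonal blocks of $D$ are $\sum_kv_k$ and $-\sum_ka_k\otimes a_k$, and the off-diagonal block is $-\sum_kh_ka_k$. Therefore
\begin{equation}\label{blocks}
\frac{\sigma^2}2=\Big(\sum_kv_k\Big)^2+2\Big|\sum_kh_ka_k\Big|^2+\sum_{k,\ell}\ip{a_k}{a_\ell}^2
\ \ge\ \Big(\sum_kv_k\Big)^2+\sum_kv_k^2 .
\end{equation}
In particular $\sigma^2=0$ if and only if every $h_k$ is $0$ or $1$, that is, $\xi\perp E_k$ or $\xi\in E_k$. This is the last assertion of the theorem.

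By the triangle inequality, $\sum_k\min(h_k,1-h_k)\ge\delta$. So we can choose $y_k\in[0,\min(h_k,1-h_k)]$ with $\sum_ky_k=\delta$, and then $v_k\ge y_k(1-y_k)$. Put $y=(\sum_ky_k^2)^{1/2}$, so that $y_k\le y\le\delta$. The right-hand side of (\ref{blocks}) is at least
\[
f(y)=(\delta-y^2)^2+y^2(1-y)^2 .
\]
We have $f'(y)=2yg(y)$, where $g(y)=4y^2-3y+1-2\delta$ is convex. If $\delta\le3/8$, then $g$ is decreasing on $[0,\delta]$. If $\delta>3/8$, then $g(\delta)=(1-\delta)(1-4\delta)<0$. In neither case can $g$ pass from negative to positive values on $[0,\delta]$. So $f$ attains its minimum at an end point, where $f(0)=\delta^2$ and $f(\delta)=2\delta^2(1-\delta)^2$.
\end{proof}

\begin{remark}
For $K\ge3$, the variance can vanish at each of the integers $\rho=0,\dots,K-2$. For $\rho\ge1$, take $X_1=\dots=X_{\rho+1}$ real, and let $X_{\rho+1},\dots,X_K$ be real and uncorrelated. For $\rho=0$, take $X_2=\dots=X_K$ real and uncorrelated with a real $X_1$.
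\end{remark}

\subsection{Coefficients near the ends of their range, and the case of three sets}

Recall that $t=2\rho+2-K$, and put
\[
\sigma_0^2=\frac{(K^2-t^2)^2}{8K(K-1)}=\frac{2(1+\rho)^2(K-1-\rho)^2}{K(K-1)} .
\]

\begin{theorem}\label{three}
Let $K\ge3$.

(i) For equicorrelated variables, $\sigma^2=\sigma_0^2$. If $t^2\ge K(K-2)$, this is the smallest possible value of $\sigma^2$.

(ii) If $K=3$, then $\sigma^2$ lies between $\sigma_0^2=(9-t^2)^2/48$ and
\[
\sigma_1^2=\begin{cases}(3+|t|)^2(1-|t|)^2/16&\text{if }|t|\le1,\\[2pt]
(9-t^2)^2(t^2-1)/(32t^2)&\text{if }|t|\ge1 .\end{cases}
\]
The value $\sigma_0^2$ is attained for every $\rho\ne0$, and $\sigma_1^2$ is attained for every $\rho\neq1/2$.
\end{theorem}

\begin{proof}
(i) Let $G_{k\ell}=\ip{e_k}{e_\ell}$ and $d_k=\ip{e_k}{\xi}-t/K$. By (\ref{chain}), $\sum_kd_k=0$ and $\sum_\ell G_{k\ell}=t^2/K+td_k$. By (\ref{D}),
\[
8\sigma^2=K^2-2t^2-2K|d|^2+\|G\|^2 .
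\]
For $k\ne\ell$, define $\varepsilon_{k\ell}$ by
\begin{equation}\label{anova}
G_{k\ell}=g+\frac{t}{K-2}(d_k+d_\ell)+\varepsilon_{k\ell},\qquad g=\frac{t^2-K}{K(K-1)} .
\end{equation}
Then $\sum_{\ell\ne k}\varepsilon_{k\ell}=0$ for every $k$. It follows that the three terms of (\ref{anova}) are orthogonal as arrays indexed by $k\ne\ell$. Using $\sum_{k\ne\ell}(d_k+d_\ell)^2=2(K-2)|d|^2$, we obtain
\begin{equation}\label{ident}
\sigma^2=\sigma_0^2+\frac{t^2-K(K-2)}{4(K-2)}\,|d|^2+\frac18\sum_{k\ne\ell}\varepsilon_{k\ell}^2 .
\end{equation}
For equicorrelated variables, $d=0$ and $\varepsilon=0$. Since $t^2\ge K(K-2)$ excludes $\rho=0$, this proves (i).

(ii) For $K=3$, the three row sums force $\varepsilon=0$. Thus $\sigma^2=\sigma_0^2+(t^2-3)|d|^2/4$, and it remains to maximize $|d|^2$.

Let $t\ne0$, and define $b\ge0$ by $6b^2=t^2|d|^2$. By (\ref{anova}), the three off-diagonal entries of $G$ are the numbers $g-td_k$. Among triples with sum $3g$ and sum of squares $3g^2+6b^2$, the product is largest for $(x,y,y)=(g+2b,g-b,g-b)$. Substituting this triple in $G$ leaves the trace and the sum of the principal minors of order two unchanged, and does not decrease the determinant. The new matrix is therefore non-negative, which means that $x\le1$ and $2y^2\le1+x$. Since $x+2y=(t^2-3)/2$, these two conditions read
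\[
y\ge(t^2-5)/4,\qquad |1+2y|\le|t| .
\]
The smallest admissible $y$ is $(t^2-5)/4$ if $|t|\ge1$, and $-(1+|t|)/2$ if $|t|\le1$. As $b=g-y$, we get
\[
|d|^2\le\frac{(9-t^2)^2}{24t^2}\quad\text{if }|t|\ge1,\qquad
|d|^2\le\frac{(3+|t|)^2}{6}\quad\text{if }|t|\le1 .
\]
These values of $|d|^2$ give $\sigma^2=\sigma_1^2$. At the smallest admissible $y$, the matrix is singular and its entries sum to $t^2$. It is then the Gram matrix of a planar chain, so $\sigma_1^2$ is attained by Remark \ref{ex}.

If $t=0$, then $G_{k\ell}=-1/2$ for $k\ne\ell$. The largest eigenvalue of $\sum_ke_k\otimes e_k$ is then $3/2$, so $|d|^2\le3/2$, as required.
\end{proof}

\begin{remark}
For three sets, the two extreme values cross at $t^2=3$. At $\rho=(1\pm\sqrt3)/2$ we therefore have $\sigma^2=3/4$, whatever the dimensions and the covariance operator.
\end{remark}

\subsection{Optimality and Fisher's transformation}

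\begin{theorem}\label{opt}
(i) If $K$ is even, the upper bound in (\ref{main}) is attained for every $\rho\ne K/2-1$.

(ii) If $K$ is odd and $|t|\ge1$, the ratio of $\sigma^2$ to the upper bound can take the value
\[
\frac{K^2(t^2-1)}{(K^2-1)t^2},
\]
which tends to $1$ at both ends of the range of $\rho$.

(iii) For every $\delta\in(0,1/2]$, the lower bound in (\ref{main}) is the infimum of $\sigma^2$ over all $K$ and all simple coefficients at distance $\delta$ from $\mathbb Z$.
\end{theorem}

\begin{proof}
(i) and (ii). Take a planar chain made of $s$ copies of a vector $e$ and $K-s$ copies of a vector $e'\neq e$, and put $w=(e-e')/|e-e'|$. Every $\tilde e_k$ is a multiple of $w$. So (\ref{centered}) gives $4D=\theta(\xi\otimes\xi-w\otimes w)$, and
\[
\sigma^2=\frac{\theta^2}4\big(1-\ip{\xi}{w}^2\big).
\]
From $t\xi=se+(K-s)e'$ we get
\[
t^2=K^2-s(K-s)|e-e'|^2,\qquad t\ip{\xi}{w}=(s-K/2)\,|e-e'| .
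\]
With $s=K/2$, every $0<|t|<K$ is obtained, and $\ip\xi w=0$. With $s=(K+1)/2$, every $1\le|t|<K$ is obtained, and $\ip\xi w^2=(K^2-t^2)/((K^2-1)t^2)$.

(iii) Equicorrelated variables with $\rho=\delta-1$ have $\sigma^2=2\delta^2(K-\delta)^2/(K(K-1))$, which tends to $2\delta^2$ as $K\to\infty$.

To approach the other value, let $K=2s+2$ and let $(\xi,w)$ be an orthonormal basis of $\R^2$. For $x\in[0,1]$, put $a=\sqrt{x(1-x)}\,w$. Define a chain by (\ref{ha}), taking for $(h_k,a_k)$ the pairs
\[
(1,0),\qquad(x,a),\qquad\Big(\varepsilon_0,-\frac{1-x}{s}a\Big),\qquad\Big(1-\varepsilon_1,-\frac xsa\Big),
\]
the last two being repeated $s$ times each. Here $\varepsilon_0,\varepsilon_1\in[0,1/2]$ are determined by $|a_k|^2=h_k(1-h_k)$, so that they are at most $1/(2s^2)$. We have
\[
\sum_ka_k=0,\qquad\sum_kh_k=s+1+x+s(\varepsilon_0-\varepsilon_1).
\]
The second sum is continuous in $x$ and goes from $s+1$ to $s+2$. Choose $x$ so that it equals $s+1+\delta$. Then $t=2\delta\ne0$, and Remark \ref{ex} applies. As $s\to\infty$, we have $x\to\delta$, $\sum_kv_k\to\delta(1-\delta)$ and $\sum_kh_ka_k\to0$. Since the $a_k$ are collinear, the equality in (\ref{blocks}) gives $\sigma^2\to4\delta^2(1-\delta)^2$.
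\end{proof}

For fixed $K\geq4$, we have not determined the exact minimum of $\sigma^2$ when $t^2<K(K-2)$ and $\rho\notin\mathbb Z$, nor the exact maximum when $K$ is odd.

\begin{definition}
The \emph{Fisher transformation for $K$ sets} is the increasing map from $[-1,K-1]$ onto $[-\infty,+\infty]$ given by
\[
z_K(\rho)=\frac12\log\frac{1+\rho}{K-1-\rho}.
\]
\end{definition}

Thus $z_2=\artanh$. For equicorrelated variables, $z_K$ is Fisher's transformation of the intraclass correlation, up to an additive constant. The next result shows that the same function controls every canonical coefficient of every covariance structure.

\begin{corollary}
The asymptotic variance of $\sqrt n\,(z_K(\widehat\rho)-z_K(\rho))$ is at most $\kappa$, and this constant is optimal for every $K$. If $K$ is even, every $C^1$ function $\phi$ on $(-1,K-1)$ with the same property satisfies $|\phi'|\le z_K'$. If $K\ge3$, no $C^1$ function makes the asymptotic variance a positive constant over all normal distributions.
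\end{corollary}

\begin{proof}
We have $z_K'=2/\theta$. So the asymptotic variance is $\kappa$ times the ratio of $\sigma^2$ to its upper bound, and the first two assertions follow from Theorems \ref{bounds} and \ref{opt}. For $K\ge3$ and $\rho$ close to $K-1$, this ratio can be close to $1$, while it is $K/(2K-2)\le3/4$ for equicorrelated variables. Hence $\sigma^2$ is not a function of $\rho$.
\end{proof}

\section{Degeneracy of the limit distribution}

We now drop ellipticity. We assume that $Y$ has a density and that $\rho_1>\dots>\rho_r$, and we study $\Sigma=(\sigma_{ij})_{1\le i,j\le r}$.

\subsection{The kernel of the covariance matrix}

The vectors $\beta^{(j)}=\lambda_j^{-1/2}\Phi^{-1/2}A\xi_j$ are orthonormal eigenvectors of $T$. Their components in $\X_k$ satisfy
\[
\ip{\beta^{(i)}_k}{\beta^{(j)}_k}=(\lambda_i\lambda_j)^{-1/2}\ip{\xi_i}{P_k\xi_j}.
\]

\begin{definition}
The \emph{canonical graph} has vertices $1,\dots,r$. Two distinct vertices $i,j$ are adjacent if $\ip{\beta^{(i)}_k}{\beta^{(j)}_k}\ne0$ for some $k$.
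\end{definition}

A set $J$ of vertices is a union of connected components if and only if $\Pi_J=\sum_{j\in J}\xi_j\otimes\xi_j$ commutes with every $P_k$. In that case $E_k=\Pi_JE_k\oplus(I-\Pi_J)E_k$. In statistical terms, each $X_k$ splits linearly into two parts $X_k'$ and $X_k''$, possibly trivial, such that $(X_1',\dots,X_K')$ is uncorrelated with $(X_1'',\dots,X_K'')$.

\begin{theorem}\label{rank}
Let $m$ be the number of connected components of the canonical graph.

(i) The kernel of $\Sigma$ consists of the vectors that are constant on each component. Hence $\Sigma$ has rank $r-m$.

(ii) For each component $J$, the sum $\sum_{j\in J}\rho_j$ is an integer, and it is $0$ if $V$ is invertible.

(iii) For each component $J$, the sequence $n\sum_{j\in J}(\widehat\rho_j-\rho_j)$ converges in distribution to
\[
\sum_{j\in J}\ \sum_{\ell\le r,\ \ell\notin J}\frac{\ip{\xi_j}{N\xi_\ell}\ip{\xi_\ell}{N\xi_j}}{\rho_j-\rho_\ell},\qquad N=\sum_{k=1}^KP_k\mathbb HQ_k,
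\]
where $\mathbb H$ is centered normal with the covariance of $Y\otimes Y$.
\end{theorem}

\begin{proof}
(i) For $u\in\R^r$, put $F=\sum_ju_j\,\xi_j\otimes\xi_j$ and
\[
D=\sum_ju_jD_j=\frac14\sum_k(F-R_kFR_k).
\]
Then $\ip{u}{\Sigma u}=\E(\ip{Y}{DY}^2)$. Since $Y$ has a density, this vanishes if and only if $D=0$. The $R_k$ are orthogonal, so
\[
\tr(FD)=\frac18\sum_k\|F-R_kFR_k\|^2=\frac12\sum_k\|FP_k-P_kF\|^2
=\sum_{i<j}(u_i-u_j)^2\sum_k\ip{\xi_i}{P_k\xi_j}^2 .
\]
Hence $D=0$ forces $u$ to be constant on each component. Conversely, for such a vector $u$, the operator $F$ commutes with every $R_k$, and $D=0$.

(ii) We have $\sum_{j\in J}\lambda_j=\tr(\Pi_JM)=\sum_k\dim(\Pi_JE_k)$. If $V$ is invertible, then $\R^r$ is the direct sum of the $E_k$. So $\mathrm{Im}\,\Pi_J$ is the direct sum of the $\Pi_JE_k$, and their dimensions add up to $|J|$.

(iii) Apply (\ref{pert}) to $\Delta=M(I+H)-M$, and sum over $j\in J$. The second-order terms with $j,\ell\in J$ cancel in pairs. Since $Q_k\Pi_JP_k=0$, the expansion (\ref{expM}) gives $\sum_{j\in J}\Delta_{jj}=\tr(\Pi_J\Delta)=O(\|H\|^3)$. In the remaining terms, $\Delta$ can be replaced by $\sum_kP_kHQ_k$ with an error $O(\|H\|^3)$. We conclude by taking $H=S_n-I$ and multiplying by $n$.
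\end{proof}

\begin{remark}
1) The kernel of $\Sigma$ depends on the distribution only through $V$. If $V$ is invertible and no proper non-empty subfamily of the coefficients has sum zero, then $\Sigma$ has rank $q-1$.

2) Let $X_1,X_2,X_3$ be real and jointly normal, with $X_1$ independent of $(X_2,X_3)$ and $\mathrm{corr}(X_2,X_3)=c\in(0,1)$. Then $\rho_2=0$ forms a component by itself. By (iii), $n\widehat\rho_2$ converges in distribution to $\big((1-c)U_1^2-(1+c)U_2^2\big)/c$, with $U_1,U_2$ independent and standard normal.

3) The principle behind (i) is familiar in geometry. The eigenvalues of a sum of operators with fixed spectra have their critical points at reducible configurations (see Knutson (2000)). Likewise, the singular points of a space of polygons are the collinear polygons (Kapovich and Millson (1996)).
\end{remark}

\subsection{The generic rank}

For two sets of equal dimension, the coefficients come in pairs $\pm\rho$, so $\Sigma$ has rank at most $q/2$. With three or more sets, such relations disappear.

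\begin{theorem}
Let $K\ge3$ and $p_k\le q/2$ for all $k$. For Lebesgue almost every positive definite $V$, the canonical coefficients are simple and $\Sigma$ has rank $q-1$.
\end{theorem}

\begin{proof}
At a point $V$ with simple coefficients, the differential of $V\mapsto(\lambda_1,\dots,\lambda_q)$ has rank $q-m$, by (\ref{diff}) and the proof of Theorem \ref{rank}(i). By Vandermonde's determinant, the same holds for the rational map $V\mapsto(\tr(\Phi^{-1}V)^i)_{1\le i\le q}$. The discriminant of the characteristic polynomial of $\Phi^{-1}V$ is also rational. So the conclusion fails only on the zero set of a rational function of $V$. It is therefore enough to find one $V$ with simple coefficients and a connected graph. We look for it in the form $V=I+T$, where $T$ has zero diagonal blocks.

Concatenate orthonormal bases of $\X_1,\dots,\X_K$ into a basis $b_1,\dots,b_q$, and give $b_i$ the colour $k$ if it comes from $\X_k$. Divide the basis into \emph{cells}: the pairs $\{b_i,b_{i'}\}$, with $i\le q/2$ and $i'=i+\lceil q/2\rceil$, and one singleton if $q$ is odd. Since $p_k\le q/2$, each pair has two different colours. Put
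\[
T_0=\sum_{i\le q/2}c_i\,(b_i\otimes b_{i'}+b_{i'}\otimes b_i),
\]
with distinct $c_i\in(0,1)$. Its eigenvalues are simple. The two eigenvectors $(b_i\pm b_{i'})/\sqrt2$ of a pair are adjacent, and they remain so for $T$ in a small ball around $T_0$.

For a cell $a$, let $\Pi_a(T)$ be the corresponding spectral projector, which is analytic on this ball. Let $\pi_k$ be the projector of $\X$ onto its $k$-th factor. Two cells $a\ne a'$ are joined by an edge if and only if $\Pi_a(T)\pi_k\Pi_{a'}(T)\ne0$ for some $k$. Suppose that all these products vanish identically on the ball. We differentiate at $T_0$, where the cell projectors commute with the $\pi_k$, in a direction $\dot T$. From $\Pi_a\Pi_{a'}=0$ we get
\[
C:=\dot\Pi_a\Pi_{a'}=-\Pi_a\dot\Pi_{a'},\qquad\text{so that}\qquad C=\Pi_aC\Pi_{a'}.
\]
From $\Pi_a\pi_k\Pi_{a'}=0$ and $\Pi_aT\Pi_{a'}=0$ we get
\[
C\pi_k=\pi_kC\quad(1\le k\le K),\qquad \Pi_a\dot T\Pi_{a'}=T_0C-CT_0 .
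\]
Let $s$ be the number of colours common to $a$ and $a'$. Then $C$ belongs to a fixed space of dimension $s$, whereas $\Pi_a\dot T\Pi_{a'}$ ranges over a space of dimension $|a||a'|-s$. Hence $|a||a'|\le2s$.

By analyticity, for almost every $T$ in the ball, any two cells with $|a||a'|>2s$ are joined. So two pairs are joined whenever their sets of colours differ, and the singleton is joined to every pair that avoids its colour. Such a pair exists, because the colour $k$ of the singleton occurs in only $p_k-1<(q-1)/2$ pairs. If the pairs do not all have the same colours, the graph is therefore connected. If they do, then $K\ge3$ implies that there is a singleton of a third colour, and it is joined to all of them.
\end{proof}

\section{Finite-sample confidence bounds}

In this section $X$ is normal, and the canonical coefficients may have any multiplicities. We put $\nu=n-1$ and assume that $\nu\ge\max(3,p_1,\dots,p_K)$, so that the estimators exist almost surely. The number of sets is arbitrary, and $q$ may exceed $n$. Let $\mathcal T_\nu$ have Student's distribution with $\nu$ degrees of freedom, and put
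\begin{equation}\label{G}
G_\nu(x)=P\big(\mathcal T_\nu\ge\sqrt\nu\sinh x\big)=P\big(\chi^2_\nu\le e^{-2x}\,\tilde\chi^2_\nu\big).
\end{equation}
Here and below the two chi-square variables are independent. The second equality is the identity of Cacoullos (1965).

\subsection{An inequality for ratios of quadratic forms}

The proof of the following lemma adapts to weights of both signs a method used for weighted sums of gamma variables by Bock et al. (1987) and by Sz\'ekely and Bakirov (2003).

\begin{lemma}\label{ratio}
Let $W$ have the Wishart distribution with $\nu\ge3$ degrees of freedom and identity scale. Let $B_1,B_2$ be non-negative operators with trace $1$. For $x\ge\artanh(2/\nu)$,
\[
P\big(\tr(B_1W)\le e^{-2x}\tr(B_2W)\big)\le G_\nu(x).
\]
\end{lemma}

\begin{proof}
Put $c=e^{-2x}$ and $\eta=\nu/2$. The condition on $x$ reads
\begin{equation}\label{cond}
\eta(1-c)\ge1+c .
\end{equation}
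Let $s_+$ and $-s_-$ be the sums of the positive and of the negative eigenvalues of $B_1-cB_2$. Then $0<s_+\le1$ and $s_-=s_+-(1-c)\le cs_+$. If $s_-=0$, the probability is $0$. Otherwise, after diagonalizing and dividing by $s_+$, it equals
\[
F(\gamma)=P(Z\le0),\qquad Z=\sum_i\gamma_i\Gamma_i .
\]
Here the $\Gamma_i$ are independent gamma variables with shape $\eta$ and unit scale, and the $\gamma_i$ are non-zero. The positive $\gamma_i$ have sum $1$, and the negative ones have sum $-c'$, with $0<c'\le c$. We show that $F$ does not decrease when two weights $\gamma_1\ge\gamma_2$ of the same sign are replaced by their sum. Repeating this operation gives $F(\gamma)\le P(\Gamma_1\le c'\Gamma_2)\le G_\nu(x)$.

We use two elementary facts. Let $f$ be the density of a sum $\sum_i\omega_i\Gamma_i'$ of independent gamma variables with shapes $\eta_i$. Let $f^{[i]}$ be the density obtained by increasing $\eta_i$ by one, that is, by adding an independent exponential variable multiplied by $\omega_i$. Then
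\begin{equation}\label{facts}
f=f^{[i]}+\omega_i\,(f^{[i]})',\qquad yf(y)=\sum_i\eta_i\omega_if^{[i]}(y),
\end{equation}
as one checks on characteristic functions. All the sums below have total shape at least $3\eta>4$, so their densities are continuously differentiable.

Let $f$ be the density of $Z$. Let $g$ be that of $Z+\gamma_1\mathcal E_1+\gamma_2\mathcal E_2$, where $\mathcal E_1,\mathcal E_2$ are standard exponential variables, independent of each other and of $Z$. Multiplying a gamma density of shape $\eta$ by its argument gives $\eta$ times the gamma density of shape $\eta+1$. Hence $\partial F/\partial\gamma_i=-\eta f^{[i]}(0)$. By (\ref{facts}), $f^{[1]}=g+\gamma_2g'$ and $f^{[2]}=g+\gamma_1g'$. Therefore
\begin{equation}\label{schur}
\frac{\partial F}{\partial\gamma_1}-\frac{\partial F}{\partial\gamma_2}=\eta\,(\gamma_1-\gamma_2)\,g'(0).
\end{equation}

We claim that $g'(0)\ge0$. The density $g$ is log-concave, as a convolution of log-concave densities. So it suffices to show that a mode $y_0$ of $g$ is non-negative. Let $\omega_i$ and $\eta_i$ be the weights and shapes of $g$, the two exponential terms included. Differentiating the second identity in (\ref{facts}) and using the first gives
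\[
g(y)+yg'(y)=\sum_i\eta_i\big(g(y)-g^{[i]}(y)\big).
\]
Thus the numbers $w_i=\eta_i\big(1-g^{[i]}(y_0)/g(y_0)\big)$ have sum $1$. They are non-negative, since $g^{[i]}$ is an average of translates of $g$. The second identity in (\ref{facts}) now yields
\[
y_0=\sum_i\eta_i\omega_i-\sum_iw_i\omega_i\ \ge\ \eta(1-c')+\gamma_1+\gamma_2-1\ \ge\ \eta(1-c)-c-1 ,
\]
which is non-negative by (\ref{cond}). This proves the claim.

By (\ref{schur}), $F$ is non-decreasing along $(\gamma_1+u,\gamma_2-u)$, $u\ge0$, until one of the two weights reaches $0$. Since $F$ is continuous, this completes the proof.
\end{proof}

\subsection{Student bounds for the extreme coefficients}

For $\alpha\in\X\setminus\{0\}$, let $\rho(\alpha)=\ip{\alpha}{V\alpha}/\ip{\alpha}{\Phi\alpha}-1$ be the criterion of MSLCA in the direction $\alpha$, and let $\widehat\rho(\alpha)$ be its empirical version. The maximum and minimum of $\rho(\alpha)$ are $\rho_1$ and $\rho_q$, and those of $\widehat\rho(\alpha)$ are $\widehat\rho_1$ and $\widehat\rho_q$.

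\begin{theorem}\label{finite}
Let $x\ge\artanh(2/\nu)$.

(i) If $-1<\rho(\alpha)<K-1$, then for each choice of sign,
\[
P\Big(\pm\big(z_K(\widehat\rho(\alpha))-z_K(\rho(\alpha))\big)\ge x\Big)\le G_\nu(x).
\]

(ii) For every $V$,
\[
P\big(z_K(\rho_1)>z_K(\widehat\rho_1)+x\big)\le G_\nu(x),\qquad
P\big(z_K(\rho_q)<z_K(\widehat\rho_q)-x\big)\le G_\nu(x).
\]

(iii) For every $K$, the supremum of the first probability in (ii) over the dimensions and $V$ is at least $P(\chi^2_\nu\le e^{-2x}\tilde\chi^2_{\nu-1})$. In view of (\ref{G}), the bound is optimal up to one degree of freedom.
\end{theorem}

\begin{proof}
(i) Put $U_k=\ip{\alpha_k}{X_k}$ and
\[
a=\var\Big(\sum_kU_k\Big),\qquad b=\sum_{k<\ell}\var(U_k-U_\ell).
\]
Since $a=\ip\alpha{V\alpha}$ and $a+b=K\ip\alpha{\Phi\alpha}$, we have $z_K(\rho(\alpha))=\frac12\log(a/b)$. The same holds for the empirical versions $\widehat a$ and $\widehat b$. Now $\widehat a/a=\tr(B_1S_n)$ and $\widehat b/b=\tr(B_2S_n)$, where $B_1,B_2$ are non-negative with trace $1$. Moreover $nS_n$ is Wishart with $\nu$ degrees of freedom. We apply Lemma \ref{ratio} to $(B_1,B_2)$ and to $(B_2,B_1)$.

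(ii) Choose $\alpha$ with $\rho(\alpha)=\rho_1\geq0$. If $\rho_1<K-1$, the first inequality follows from (i) and $\widehat\rho_1\ge\widehat\rho(\alpha)$. If $\rho_1=K-1$, then $b=0$, so $\widehat b=0$ and $\widehat\rho_1=K-1$ almost surely. The second inequality is proved in the same way.

(iii) Let $Y_1,Y_2$ be independent standard normal variables. Take $X_1=Y_1+\varepsilon Y_2$ and $X_2=\dots=X_K=Y_1$, and let $c$ be the correlation of $X_1$ and $X_2$. Then $M$ acts on $\R^2$, with trace $K$ and determinant $(K-1)(1-c^2)$. Hence
\[
e^{2z_K(\rho_1)}=\frac{\lambda_1}{\lambda_2}=\frac{\lambda_1^2}{(K-1)(1-c^2)} .
\]
The same formula holds in the sample, with the empirical correlation $\widehat c$. As $\varepsilon\to0$, both $\lambda_1$ and $1+\widehat\rho_1$ tend to $K$. The ratio $(1-c^2)/(1-\widehat c^{\,2})$ tends to the centered sum of squares of $Y_1$ divided by the residual sum of squares of $Y_2$ regressed on $Y_1$. So $\exp(2z_K(\widehat\rho_1)-2z_K(\rho_1))$ converges in distribution to $\chi^2_\nu/\tilde\chi^2_{\nu-1}$.
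\end{proof}

\begin{corollary}\label{ci}
Let $0<\varepsilon\le0.1$, and let $\tau_{\nu,\varepsilon}$ be the upper $\varepsilon$-quantile of $\mathcal T_\nu$. Then
\[
\overline\rho=z_K^{-1}\Big(z_K(\widehat\rho_1)+\arsinh\frac{\tau_{\nu,\varepsilon}}{\sqrt\nu}\Big)
\]
satisfies $P(\rho_1\le\overline\rho)\ge1-\varepsilon$ for every $K$ and $V$. For each $K$, the infimum of this probability over the dimensions and $V$ tends to $1-\varepsilon$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The condition on $x$ in Theorem \ref{finite} becomes $\tau_{\nu,\varepsilon}\ge2\sqrt{\nu/(\nu^2-4)}$. For $\nu=3$, the right-hand side is less than $1.55$, while $\tau_{3,0.1}>1.63$. For $\nu\ge4$, it is less than $1.16$, while $\tau_{\nu,0.1}>1.28$. So the first assertion follows from Theorem \ref{finite}(ii). The second follows from Theorem \ref{finite}(iii), because $\frac12\sqrt\nu\log(\chi^2_\nu/\tilde\chi^2_{\nu-1})$ converges to the standard normal distribution.
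\end{proof}

\begin{remark}
1) Since $\tr T=0$, the sets are mutually uncorrelated if and only if $\rho_1=0$. The test of Nkiet (2017) can reject this hypothesis. Corollary \ref{ci} gives a way to confirm it approximately: for $\rho_0>0$, rejecting the hypothesis $\rho_1\ge\rho_0$ when $\overline\rho<\rho_0$ is a test of level $\varepsilon$.

2) The bound $\overline\rho$ is valid in every dimension, but it can be conservative when $q/n$ is not small, because $\widehat\rho_1$ then tends to overestimate $\rho_1$. A lower confidence bound for $\rho_1$ with a margin of the same form follows from Theorem \ref{finite}(i), by taking for $\alpha$ a direction estimated from an independent sample.
\end{remark}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Archakov, I., Hansen, P.R. (2026). The generalized Fisher transformation: finite-sample properties and inference. arXiv:2606.13864.

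Bao, Z., Hu, J., Xu, X., Zhang, X. (2022). Spectral statistics of sample block correlation matrices. arXiv:2207.06107.

Bock, M.E., Diaconis, P., Huffer, F.W., Perlman, M.D. (1987). Inequalities for linear combinations of gamma random variables. \emph{Canad. J. Statist.} 15, 387--395.

Cacoullos, T. (1965). A relation between $t$ and $F$-distributions. \emph{J. Amer. Statist. Assoc.} 60, 528--531.

Carroll, J.D. (1968). Generalization of canonical correlation analysis to three or more sets of variables. \emph{Proc. 76th Annual Convention of the American Psychological Association}, 227--228.

D\"umbgen, L. (1998). Perturbation inequalities and confidence sets for functions of a scatter matrix. \emph{J. Multivariate Anal.} 65, 19--35.

Fisher, R.A. (1921). On the ``probable error'' of a coefficient of correlation deduced from a small sample. \emph{Metron} 1, 3--32.

Fisher, R.A. (1925). \emph{Statistical Methods for Research Workers}. Oliver and Boyd, Edinburgh.

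Girshick, M.A. (1939). On the sampling theory of roots of determinantal equations. \emph{Ann. Math. Statist.} 10, 203--224.

Hotelling, H. (1936). Relations between two sets of variates. \emph{Biometrika} 28, 321--377.

Kapovich, M., Millson, J.J. (1996). The symplectic geometry of polygons in Euclidean space. \emph{J. Differential Geom.} 44, 479--513.

Kato, T. (1966). \emph{Perturbation Theory for Linear Operators}. Springer, Berlin.

Kettenring, J.R. (1971). Canonical analysis of several sets of variables. \emph{Biometrika} 58, 433--451.

Knutson, A. (2000). The symplectic and algebraic geometry of Horn's problem. \emph{Linear Algebra Appl.} 319, 61--81.

Konishi, S. (1979). Asymptotic expansions for the distributions of statistics based on the sample correlation matrix in principal component analysis. \emph{Hiroshima Math. J.} 9, 647--700.

Morales-Jimenez, D., Johnstone, I.M., McKay, M.R., Yang, J. (2021). Asymptotics of eigenstructure of sample correlation matrices for high-dimensional spiked models. \emph{Statist. Sinica} 31, 571--601.

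Muirhead, R.J., Waternaux, C.M. (1980). Asymptotic distributions in canonical correlation analysis and other multivariate procedures for nonnormal populations. \emph{Biometrika} 67, 31--43.

Nkiet, G.M. (2017). Asymptotic theory of multiple-set linear canonical analysis. arXiv:1704.06428.

Sz\'ekely, G.J., Bakirov, N.K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.

\endgroup
\end{document}
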